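# Steering the Wrong Ship: The Exact Price of Length Normalization in Offline Preference Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The POWER objective of Rashidinejad and Tian (2024) combines a length-normalized implicit reward with a supervised fine-tuning term. For convex reward classes, it is claimed to compete with every covered policy at a rate logarithmic in the response length $L$. We show that neither this objective nor any other method that evaluates such a model only on responses from the data distribution has this guarantee. The objective protects a different policy, the *escort* of the learned one, and we determine the cost of the discrepancy. Against a covered policy, the best worst-case suboptimality, in the limit of infinite data and vanishing regularization, is exactly $(\sqrt L-1)/(\sqrt L+1)$. When an optimal policy is covered with coefficient $C$, the minimax rate for $d$ parameters and $N$ samples is $\min\{1,LC\sqrt{d/N}\}$ up to logarithms. More generally, among smooth, strictly concave links between probabilities and rewards, only the unnormalized logarithm lets such a method compete with all covered policies. Length-biased resampling after training restores the intended guarantee.

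## 1 Introduction

Offline preference optimization trains a language model on a fixed set of comparisons. These cover few of the possible responses, so the model can come to favor poor responses that the data never rule out. Rashidinejad and Tian (2024), henceforth RT, call this Type I Reward Hacking. One remedy adds a supervised fine-tuning (SFT) term to direct preference optimization (DPO; Rafailov et al., 2023). For convex reward classes, the resulting policy competes with every policy covered by the data (Liu et al., 2024; Cen et al., 2024).

Many methods also change the *link* that turns probabilities into implicit rewards, often by dividing log-probabilities by response length (Meng et al., 2024). RT derive this normalization from a maximin problem regularized by weighted entropy. They bound the suboptimality of its solution with only logarithmic dependence on length, and state that the problem is equivalent to a one-step objective, POWER.

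In this paper, we ask how strong a guarantee any offline objective can have once the link is fixed. We make four contributions.

**The SFT term protects the escort.** The equivalence stated by RT fails for nonconstant weights, already on their three-armed instance (Proposition 1). For any link, we prove that the one-step objective controls the escort of the learned policy (Theorem 1). Under length normalization, the escort reweights each response by its length.

**No other loss closes the gap.** We prove a lower bound for all methods that score only responses from the data distribution (Theorem 2). It gives the exact price of weighted entropy and singles out the logarithm as the only link with no price.

**A covered optimal policy still costs a factor of $L$.** We determine the minimax rate, up to logarithms, for a family of links (Theorem 3). Length normalization multiplies the sample complexity by $L^2$, and the forward-KL link slows the rate to $N^{-1/4}$.

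**The failure occurs in a one-parameter autoregressive model.** Optional stopping produces a constant gap for a model with independent tokens (Theorem 4). This example also covers gradient methods with dynamic labels.

## 2 Background and Problem Formulation

### 2.1 Learning from Preference Data

**Instances.** Let $\mathcal X$ be a finite set of prompts with target distribution $\rho$. Let $\mathcal Y$ be a set of $K\ge2$ strings over a vocabulary $\mathcal V$, with lengths $1\le|y|\le L$. We write $\langle\pi,r\rangle=\mathbb E_{x\sim\rho,y\sim\pi}[r(x,y)]$ and $J(\pi)=\langle\pi,r^\star\rangle$. The true reward $r^\star$ belongs to a compact convex class $\mathcal R\subset[0,1]^{\mathcal X\times\mathcal Y}$. Such classes satisfy Assumption 1 of RT.

The dataset contains $N$ independent draws $(x,y^0,y^1)\sim\mu$. In each, $y^1$ wins with probability $\sigma(r^\star(x,y^1)-r^\star(x,y^0))$, where $\sigma$ is the sigmoid. With $y^+$ the winner and $y^-$ the loser, the empirical negative log-likelihood is
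$$\ell(r)=-\mathbb E_{\mathcal D}\log\sigma\big(r(x,y^+)-r(x,y^-)\big).$$

**Coverage.** A pair $(x,y)$ is *observable* if it appears with positive probability under $\mu$. An instance also specifies a baseline policy $\pi'$ whose responses to $x\sim\rho$ are observable. Let $\|g\|_\mu^2=\mathbb E_\mu[(g(x,y^1)-g(x,y^0))^2]$. As in Zhan et al. (2023) and RT, the concentrability coefficient $C^\pi$ is the least $C\ge0$ such that
$$\langle\pi-\pi',r^\star-r\rangle\le C\|r^\star-r\|_\mu\qquad\text{for all }r\in\mathcal R.$$
The baseline is perfectly covered: $C^{\pi'}=0$.

### 2.2 Links and Direct Methods

A *link* is a family of strictly concave $C^1$ functions $f_y:(0,1]\to\mathbb R$ with $f_y'>0$ and $f_y(0^+)=-\infty$. For $\beta>0$, each reward $r$ determines a unique policy $\pi_r$ and normalizer $\lambda_r$ through
$$r(x,y)=\beta f_y(\pi_r(y|x))+\lambda_r(x).\tag{1}$$

**Definition 1 (Escort; Naudts, 2004).** The escort of a positive distribution $p$ on $S\subseteq\mathcal Y$ is the distribution $q(y)\propto1/f_y'(p(y))$ on $S$. We write $q_r(\cdot|x)$ for the escort of $\pi_r(\cdot|x)$.

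| Method | Link $f_y(p)$ | Escort, up to normalization |
|---|---|---|
| DPO | $\log(p/\pi_{\rm ref}(y))$ | $p$ |
| POWER | $w(y)(1+\log p)$ | $p/w(y)$ |
| SimPO | $(\log p)/\lvert y\rvert$ | $\lvert y\rvert\,p$ |
| $\chi$PO | $p/\pi_{\rm ref}(y)+\log(p/\pi_{\rm ref}(y))$ | $p\,\pi_{\rm ref}(y)/(p+\pi_{\rm ref}(y))$ |
| Forward KL | $-\pi_{\rm ref}(y)/p$ | $p^2/\pi_{\rm ref}(y)$ |

We measure the discrepancy by $\tau(S)=\sup_p\mathrm{TV}(p,q)$, where $p$ ranges over positive distributions on $S$.

For rates, we use the *$\alpha$-links*, with $\alpha\in[0,1]$ and positive weights $w$:
$$f_y(p)=w(y)\phi_\alpha(p),\qquad\phi_\alpha(p)=1-\int_p^1z^{-1-\alpha}\,dz,\qquad\kappa=\frac{w_{\max}}{w_{\min}}.$$
The case $\alpha=0$ is the POWER link. For the recommended weights $w(y)=1/|y|$ and lengths from $1$ to $L$, we have $\kappa=L$. The case $\alpha=1$ with constant weights is forward KL with a uniform reference.

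The *one-step objective* of a link, with $\eta>0$, is
$$\hat r\in\operatorname*{argmin}_{r\in\mathcal R}\ \ell(r)-\eta\beta\,\mathbb E_{x\sim\rho,y\sim\pi'}\big[f_y(\pi_r(y|x))\big].\tag{2}$$
For the logarithm this is DPO+SFT. For the POWER link it is, up to an additive constant, the objective in Proposition 3 of RT. Our lower bounds concern a much larger class.

**Definition 2 (Direct Method).** A *parameterization* is a map $\theta\mapsto r_\theta$ onto $\mathcal R$, with policies $\pi_\theta=\pi_{r_\theta}$. A *direct method* receives the dataset and the functions $\theta\mapsto\pi_\theta(y|x)$ for all observable $(x,y)$. It returns a possibly random parameter $\hat\theta$, whose policy is $\hat\pi=\pi_{\hat\theta}$. It may know $\rho,\mu,\pi',f,\beta$ and the set $\mathcal R$, and its computation is unrestricted.

This allows any loss on dataset probabilities, any optimizer, early stopping and label updates. It excludes generating from the model during training.

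## 3 Reward Hacking in the POWER Objective

### 3.1 A Three-Armed Instance

We take the rewards and comparison probabilities that RT use to exhibit Type I Reward Hacking, and give the arms different lengths.

**Proposition 1 (Type I Reward Hacking in POWER).** *Let $\mathcal R=[0,1]^3$, $r^\star=(1,0,0)$ and $N\ge2$. Compare arms 1 and 3 with probability $1/N$, and arms 1 and 2 otherwise. Give arms 1 and 3 lengths $L$ and $1$, and use the POWER link with $w(y)=1/|y|$. For any baseline and any $\beta,\eta>0$, with probability at least $1/(e(1+e))$,*
$$1-J(\pi_{\hat r})\ge\tfrac15\min\{1,L/(\eta N)\}.$$

The proof is in Appendix B.2. Take the baseline to be arm 1, so that the optimal policy is perfectly covered. With RT's choice $\eta=\tilde\Theta(N^{-1/2})$, the suboptimality is $\tilde\Omega(\min\{1,L/\sqrt N\})$. Their bound for the maximin solution is logarithmic in $L$.

**Where the equivalence fails.** Let $H_w(\pi)=-\sum_yw(y)\pi(y)\log\pi(y)$ be the weighted entropy. At each prompt, (1) gives
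$$\max_\pi\{\mathbb E_\pi r+\beta H_w(\pi)\}=\lambda_r+\beta\,\mathbb E_{\pi_r}w.$$
The proof of RT's Proposition 3 discards the last term as independent of $r$, but it depends on $r$ through $\pi_r$. Although the term is only $O(\beta)$, its gradient can be of order one. Our results do not contradict their Theorem 1, which concerns the maximin problem.

### 3.2 Finite-Sample Guarantees for the Escort

Let $\mathcal N$ be the size of a smallest $1/N$-net of $\mathcal R$ in the supremum norm, with points in $\mathcal R$. Define
$$\iota=2\log(\mathcal N/\delta)+3,\qquad\psi_\kappa(z)=\frac{z}{z+\kappa(1-z)}.$$
The map $\psi_\kappa$ divides the odds of $z$ by $\kappa$.

**Theorem 1 (Guarantees of the One-Step Objective).** *For any link, with probability at least $1-\delta$, every policy $\pi$ satisfies*
$$J(\pi)-J(q_{\hat r})\le\varepsilon(\pi):=7\eta(C^\pi)^2+\frac{\iota}{\eta N}+b(\beta).$$
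*The function $b$ depends only on the link, and $b(\beta)\to0$ as $\beta\to0$. For the POWER link with $w(y)=1/|y|$, we have $b(\beta)\le\beta\log(2e|\mathcal V|)$. On the same event, $\hat\pi=\pi_{\hat r}$ satisfies the following.*

1. *For any link, $J(\pi)-J(\hat\pi)\le\tau(\mathcal Y)+\varepsilon(\pi)$.*
2. *For the POWER link, $J(\hat\pi)\ge\psi_\kappa\big((J(\pi)-\varepsilon(\pi))_+\big)$.*
3. *For an $\alpha$-link and any optimal policy $\pi^\star$, $J(\pi^\star)-J(\hat\pi)\le\big(K^\alpha\kappa\,\varepsilon(\pi^\star)\big)^{1/(1+\alpha)}$.*

The proof is in Appendix B.3. The SFT term pushes down the normalizer $\lambda_r$, and the gradient of $\lambda_r$ is $q_r$. The first-order condition of (2) therefore makes $\hat r$ pessimistic about the escort.

**Recovering the intended guarantee.** For $w(y)=1/|y|$, draw responses from $\hat\pi$ until one is accepted, accepting $y$ with probability $|y|/L$. The result is an exact sample from $q_{\hat r}$, whose guarantee has no explicit dependence on $L$. This takes at most $L$ draws on average. By Wald's identity, the expected total number of generated tokens is exactly $L$.

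## 4 Against a Covered Policy: The Exact Price of a Link

One might hope to repair (2) with a different margin, SFT term or loss. The next theorem rules this out.

**Theorem 2 (Lower Bound for Direct Methods).** *Fix a link and a set $S\subset\mathcal Y$ that omits at least two responses. Let $p$ be a positive distribution on $S$ with escort $q$, and let $\emptyset\ne G\subsetneq S$. For every $\epsilon>0$ and all sufficiently small $\beta$, there is a single-prompt instance, with $\mathcal R$ a triangle, that has the following property. For every $N$ and every direct method, under some parameterization,*
$$J(\pi')\ge q(G)-\epsilon\qquad\text{and}\qquad\mathbb E\,J(\hat\pi)\le p(G)+\epsilon.$$

The proof is in Appendix C.2. For intuition, consider two unobservable responses, a short one $u$ and a long one $v$, with rewards $\frac12+s$ and $\frac12-s$. Playing them equally often is safe for every $s$. The objective instead chooses the $s$ at which the *escort* plays them equally often, so the policy plays $u$ a factor $\kappa$ more often than $v$. The observable probabilities reveal $s$ only through the convex function $\lambda$. A value of $s$ that favors $v$ more therefore looks like one on the other side of the minimum, which favors $u$ even more.

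**Corollary 1 (Price of Weighted Entropy).** *Let $K\ge4$ and use the POWER link. The function $\psi_\kappa$ in Theorem 1 is optimal at every point of $(0,1)$. As $\beta\to0$ and $N\to\infty$, the minimax suboptimality of direct methods, over classes of any fixed dimension at least two and comparators of bounded concentrability, tends to*
$$\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

For lengths between 1 and 100, the responses in the dataset can have reward $0.90$ while the trained model has reward below $0.10$. If lengths differ by only a factor of four, the price is still $1/3$.

**Corollary 2 (Only the Logarithm Is Free).** *Let $K\ge5$. If $f_y(p)=c\log p+g(y)$ with a common $c>0$, then $\tau(\mathcal Y)=0$. For every other link there is $c_f>0$ such that, for every $\beta$, every $N$ and every direct method, some instance of dimension at most two and some parameterization give*
$$J(\pi')-\mathbb E\,J(\hat\pi)\ge c_f.$$

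Both corollaries are proved in Appendix C.3.

**Remark 1 (Role of the parameterization).** To handle arbitrary methods, Theorems 2 and 3 choose the parameterization adversarially. For objective (2), whose minimizing policy is unique, both bounds hold under every parameterization. For any other loss on observable probabilities that attains its minimum, they hold under every parameterization for some choice of minimizer.

**Remark 2 (Comparison with earlier failure results).** Song et al. (2024) show that DPO and IPO, which have no SFT term, fail under partial coverage. Huang et al. (2024) show that DPO+SFT can fail on nonconvex classes. Our bounds hold for all direct methods on convex classes, where DPO+SFT succeeds. They are consistent with the guarantee for $\chi$PO, which assumes that the reference policy generated the data.

## 5 Against the Optimal Policy: Minimax Rates

The comparator in Theorem 2 is not optimal. When an optimal policy is covered, Theorem 1 gives consistency, but at a slower rate. This slowdown is also necessary.

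**Theorem 3 (Lower Bound with a Covered Optimal Policy).** *Fix an $\alpha$-link. Suppose $\mathcal Y$ contains a response of weight $w_{\min}$, another $2k\ge2$ responses of weight $w_{\max}$, and at least two further responses. For any $C>0$ and $N\ge d\ge1$, there are $\rho,\mu,\pi'$ and a convex class $\mathcal R$ of dimension $2d$ with the following property. For every $\beta>0$ and every direct method, there are a parameterization, a reward $r^\star\in\mathcal R$ and an optimal policy with $C^{\pi^\star}\le C$ such that*
$$J(\pi^\star)-\mathbb E\,J(\hat\pi)\ge c\min\Big\{1,\big(k^\alpha\kappa\,C\sqrt{d/N}\big)^{1/(1+\alpha)}\Big\},$$
*where $c>0$ is universal.*

The proof is in Appendix C.4. For classes of dimension $O(d)$, take $\eta=\sqrt{\iota/N}/C$ and $\beta$ small. Theorem 1 then gives $\varepsilon(\pi^\star)=\tilde O(C\sqrt{d/N})$. Its third part matches Theorem 3 up to logarithms whenever $\alpha=0$ or $k\asymp K$.

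**Length normalization.** For $\alpha=0$ and $\kappa=L$, the rate is $LC\sqrt{d/N}$. Shannon entropy attains $C\sqrt{d/N}$, because its bias can be removed by decreasing $\beta$. No choice of $\beta$ removes the factor $L$ caused by the weights.

**Forward KL.** For $\alpha=1$ and constant weights, the rate is $\sqrt{KC}\,(d/N)^{1/4}$. Here $K$ can be exponential in the response length.

## 6 Reward Hacking by Optional Stopping

We now give an example with an ordinary parameterization. Tokens are drawn independently from a softmax over $\{\mathsf H,\mathsf T,\mathsf a,\mathsf b\}$. A response ends when it contains $\mathsf a$ or $\mathsf b$, when heads outnumber tails, or when it has $L\ge2$ tokens. The data compare the one-token responses $\mathsf a$ and $\mathsf b$.

Let $F_L$ be the expected fraction of heads when a fair coin is tossed until heads lead or $L$ tosses have been made. Then $F_2=5/8$, and $F_L$ increases to $\frac12\arcsin1\approx0.785$.

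**Theorem 4 (A One-Parameter Autoregressive Example).** *Use the POWER link with $w(y)=1/|y|$. Suppose $\beta\le1$ and $\xi:=\beta(3+\log(L/\beta))\le1/2$. There is an instance with two parameterizations by an interval, both having token logits and rewards affine in $\theta$, with the following property. For every $N$ and every direct method, under one of the two, with probability at least $1/2$,*
$$J(\pi')-J(\hat\pi)\ge F_L-\tfrac12-\xi.$$
*For objective (2), the inequality holds with probability one.*

The proof is in Appendix C.5. POWER makes heads and tails equally likely. The escort's fraction of heads is $\mathbb E[\#\mathsf H]/\mathbb E|y|$, which no stopping rule can bias. The policy's fraction is $\mathbb E[\#\mathsf H/|y|]$, the payoff of the game of Chow and Robbins (1965), and stopping does bias it. RT's algorithm POWER-DL is a direct method, so its dynamic labels do not prevent this failure.

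## 7 Discussion

Offline pessimism acts through the normalizer of the policy, and so protects the escort. We determined what this costs under length normalization and showed that no change of loss avoids the cost. It can be avoided by returning to the logarithmic link, by resampling after training, or by restoring the on-policy term $\beta\,\mathbb E_{\pi_r}w$.

These are worst-case results, and they do not dispute RT's experiments. Our upper bound assumes convexity and, like theirs, an exact SFT expectation. Theorem 4 holds with constant probability and gives no bound in expectation for randomized methods. The minimax price under a prescribed linear parameterization remains open.

## A Related Work

**Pessimism in preference optimization.** Liu et al. (2024), Cen et al. (2024) and Fisch et al. (2024) connect SFT-type terms to adversarial rewards under KL regularization. Our proof of Theorem 1 adapts the decomposition and likelihood bound of Liu et al. Barla et al. (2026) obtain tabular guarantees without knowing the data distribution by aggregating an ensemble, which falls outside Definition 2. The idea that offline losses cannot separate policies that agree on the data appears in Song et al. (2024). Our constructions arrange for *every* policy in a convex class to agree on the data with a poor one.

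**General links.** Wang et al. (2024) and Zhou et al. (2025) develop broad families of implicit rewards, the latter including length normalization. Our results separate these links by the coverage guarantees they permit.

**Classical ingredients.** The gradient identity in Lemma 1 is standard for deformed exponential families (Naudts, 2004). The algebraic step in Corollary 2 resembles characterizations of exponential utility through certainty equivalents (Ben-Tal and Teboulle, 2007). The constant in Corollary 1 is familiar from Birkhoff (1957), and the limit of $F_L$ is classical.

## B Proofs for the One-Step Objective

### B.1 The Normalizer

**Lemma 1.** *Fix a prompt. Equation (1) has a unique solution. The map $r\mapsto\lambda_r$ is $C^1$ with gradient $q_r$, and*
$$\lambda_{\tilde r}\ge\lambda_r+\mathbb E_{q_r}[\tilde r-r],\tag{3}$$
*with equality only if $\pi_{\tilde r}=\pi_r$. Moreover, $|\lambda_r-\max_yr(y)|\le A\beta$, where $A$ depends only on the link.*

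*Proof.* The sum $\sum_yf_y^{-1}((r(y)-\lambda)/\beta)$ is defined for $\lambda\ge\max_y\{r(y)-\beta f_y(1)\}$. It decreases continuously and strictly from a value above one to zero. This gives existence and uniqueness, and the implicit function theorem gives the gradient.

By strict concavity,
$$\frac{\tilde r(y)-r(y)-\lambda_{\tilde r}+\lambda_r}{\beta f_y'(\pi_r(y))}\le\pi_{\tilde r}(y)-\pi_r(y),$$
with equality only if the two probabilities agree. Summing over $y$ proves (3).

Finally, apply (1) to a response of largest reward and to a response of probability at least $1/K$. This proves the last claim with $A=\max_y\max\{|f_y(1)|,|f_y(1/K)|\}$. ∎

By (1), objective (2) equals
$$\ell(r)+\eta\big(\mathbb E_\rho\lambda_r-\langle\pi',r\rangle\big).\tag{4}$$
This function is convex. By the equality case of (3), all its minimizers have the same policy on the support of $\rho$.

### B.2 Proof of Proposition 1

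With probability $(1-1/N)^{N-1}/(1+e)\ge1/(e(1+e))$, arm 3 is compared exactly once and wins. Condition on this event and write $\hat\pi=\pi_{\hat r}$ and $\hat q=q_{\hat r}$. The suboptimality is $1-\hat\pi(1)$.

Suppose $\hat r(3)<1$. The derivative of (4) in $r(3)$ is then nonnegative, so
$$\eta\hat q(3)\ge\frac{\sigma(\hat r(1)-\hat r(3))}N\ge\frac1{(1+e)N}.$$
With $z=L/(\eta N)$, we obtain $\hat\pi(3)/\hat\pi(1)=L\hat q(3)/\hat q(1)\ge z/(1+e)$. Hence $1-\hat\pi(1)\ge z/(1+e+z)\ge\min\{1,z\}/5$.

Suppose $\hat r(3)=1$. Then (1) gives $1+\log\hat\pi(3)\ge(1+\log\hat\pi(1))/L$. Either $\hat\pi(1)<1/e$ or $\hat\pi(3)\ge1/e$, and in both cases the suboptimality exceeds $1/5$. ∎

### B.3 Proof of Theorem 1

**Likelihood concentration.** The Hellinger affinity of two distributions is at most $1-\mathrm{TV}^2/2$, and $(\sigma')^2\ge1/26$ on $[-1,1]$. For fixed $r\in\mathcal R$, independence therefore gives
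$$\mathbb E\exp\big(\tfrac N2(\ell(r^\star)-\ell(r))\big)\le\exp\big(-N\|r-r^\star\|_\mu^2/52\big).$$
Apply Markov's inequality and a union bound over the net. Moving to a net point changes $\ell$ by at most $2/N$ and the squared seminorm by at most $8/N$. Thus, with probability at least $1-\delta$,
$$\ell(r^\star)-\ell(r)\le-\frac{\|r-r^\star\|_\mu^2}{26}+\frac\iota N\qquad\text{for all }r\in\mathcal R.\tag{5}$$

**The escort.** Write $\hat q=q_{\hat r}$. The derivative of (4) at $\hat r$ toward $r^\star$ is nonnegative. Lemma 1 and the convexity of $\ell$ then give
$$\eta\langle\hat q-\pi',\hat r-r^\star\rangle\le\ell(r^\star)-\ell(\hat r).$$
Define $b(\beta)=\sup_{r\in[0,1]^{\mathcal Y}}\{\max_yr(y)-\mathbb E_{q_r}r\}$ and $z=\|\hat r-r^\star\|_\mu$. By (5),
$$\begin{aligned}J(\pi)-J(\hat q)&=\langle\pi-\pi',r^\star-\hat r\rangle+\langle\pi-\hat q,\hat r\rangle+\langle\hat q-\pi',\hat r-r^\star\rangle\\&\le C^\pi z+b(\beta)-\frac{z^2}{26\eta}+\frac\iota{\eta N}\le\varepsilon(\pi).\end{aligned}$$

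**The bias.** Fix $\gamma>0$. If $r(y)\le\max r-\gamma$, Lemma 1 gives $f_y(\pi_r(y))\le A-\gamma/\beta$. Hence $\pi_r(y)\to0$ uniformly as $\beta\to0$. Since $f_y'(0^+)=\infty$, also $1/f_y'(\pi_r(y))\to0$. The normalizing sum of the escort is at least $\min_y1/f_y'(1/K)$, so such responses have vanishing escort mass. As $\gamma$ is arbitrary, $b(\beta)\to0$.

Now take the POWER link with $w(y)=1/|y|$, and let $H$ be Shannon entropy. Since $\sum_y(2|\mathcal V|)^{-|y|}\le1$, Gibbs' inequality gives $H(\pi_r)\le\mathbb E_{\pi_r}|y|\cdot\log(2|\mathcal V|)$. Therefore
$$\mathbb E_{q_r}r=\lambda_r+\beta\frac{1-H(\pi_r)}{\mathbb E_{\pi_r}|y|}\ge\lambda_r-\beta\log(2|\mathcal V|).$$
Together with $\max r\le\lambda_r+\beta$, this gives the stated bound on $b$.

**The learned policy.** Part 1 follows from $r^\star\in[0,1]$.

For part 2, we have $\hat\pi\propto w\hat q$ at each prompt, so
$$\mathbb E_{\hat\pi}r^\star=\frac{\mathbb E_{\hat q}[wr^\star]}{\mathbb E_{\hat q}[wr^\star]+\mathbb E_{\hat q}[w(1-r^\star)]}\ge\psi_\kappa(\mathbb E_{\hat q}r^\star).$$
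Average over prompts, using that $\psi_\kappa$ is increasing and convex.

For part 3, fix a prompt and let $g=\max r^\star-r^\star\in[0,1]$. Since $\hat q\propto\hat\pi^{1+\alpha}/w$, we have $\hat\pi^{1+\alpha}\le\kappa\hat q$. Hölder's inequality gives
$$(\mathbb E_{\hat\pi}g)^{1+\alpha}\le K^\alpha\sum_y\hat\pi(y)^{1+\alpha}g(y)\le K^\alpha\kappa\,\mathbb E_{\hat q}g.$$
Jensen's inequality over prompts completes the proof. ∎

## C Proofs of the Lower Bounds

### C.1 Twins

Two rewards are *twins* if their policies agree on all observable pairs. By (1), this holds whenever they have the same observable rewards and the same normalizers.

**Lemma 2.** *Let $\Phi:\mathcal R\to\mathcal R$ be measurable and send each reward to a twin. For each $M$, there are $M$ parameterizations with the following property when one is drawn uniformly. For every direct method there is a reward $\tilde r$, determined by the data and the method's randomness, such that the output is $\pi_{\Phi(\tilde r)}$ with probability at least $1-1/M$ conditionally on these.*

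*Proof.* Use the parameter set $\{1,\dots,M\}\times\mathcal R$. Parameterization $i$ sends $(j,r)$ to $r$ if $j=i$, and to $\Phi(r)$ otherwise. Each is onto, and all give the method the same input. Its output $(\hat j,\tilde r)$ is therefore independent of $i$, and $\hat j=i$ has conditional probability $1/M$. ∎

If $r$ minimizes a loss on observable probabilities, so does $\Phi(r)$. For objective (2), uniqueness gives $\pi_{\hat r}=\pi_{\Phi(\hat r)}$ on the support of $\rho$. This justifies Remark 1.

### C.2 Proof of Theorem 2

**The instance.** Let $m=q(G)\in(0,1)$ and $B=S\setminus G$. Fix $0<\gamma<\min\{m,\epsilon/3\}$. Every reward in the class equals $m-\gamma$ outside $S$. The data compare two responses outside $S$, and $\pi'$ is supported on them. Thus $J(\pi')=m-\gamma$.

Let $a=\sum_{y\notin S}f_y^{-1}(-\gamma/\beta)$, which tends to zero with $\beta$. On $S$, define
$$r_0(y)=m+\beta f_y((1-a)p(y)).$$
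Then $\lambda_{r_0}=m$, and $\pi_{r_0}=(1-a)p$ on $S$. By continuity, $m_\beta:=q_{r_0}(G)/q_{r_0}(S)\to m$. Set
$$r^\star=r_0+(1-\gamma)(\mathbf 1_G-m_\beta\mathbf 1_S),\qquad r_1=r_0+(1-\gamma/2)(1-m)\mathbf 1_B,$$
and let $\mathcal R=\mathrm{conv}\{r_0,r^\star,r_1\}$. As $\beta\to0$, the vertices have the following limits.

| | On $G$ | On $B$ |
|---|---|---|
| $r_0$ | $m$ | $m$ |
| $r^\star$ | $1-\gamma(1-m)$ | $\gamma m$ |
| $r_1$ | $m$ | $1-\gamma(1-m)/2$ |

In particular, all rewards lie in $[0,1]$ for small $\beta$.

**Every reward has a twin on one edge.** By the table and the last claim of Lemma 1, $r_1$ has the largest normalizer of the three vertices when $\beta$ is small. Convexity gives $\lambda_r\le\lambda_{r_1}$ on $\mathcal R$.

We also have $\mathbb E_{q_{r_0}}[r^\star-r_0]=0$ and $\mathbb E_{q_{r_0}}[r_1-r_0]>0$. Hence (3) gives $\lambda_r\ge\lambda_{r_0}$ on $\mathcal R$.

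Along the edge $[r_0,r_1]$, the normalizer is continuous and strictly increasing. Let $\Phi(r)$ be the unique point of this edge with normalizer $\lambda_r$. Observable rewards are constant over the class, so $\Phi(r)$ is a twin of $r$.

**Every policy on that edge is poor.** On the edge, rewards outside $B$ equal those of $r_0$, and the normalizer is at least $\lambda_{r_0}$. The mass outside $B$ is therefore at most $\pi_{r_0}(\mathcal Y\setminus B)\le p(G)+a$. For small $\beta$,
$$J(\pi_{\Phi(r)})\le p(G)+a+\max_Br^\star\le p(G)+2\gamma.$$
Apply Lemma 2 with $M\ge1/\gamma$. The expected value of the output, averaged over the parameterizations, is at most $p(G)+3\gamma$. One of them satisfies the claim. ∎

### C.3 Proofs of Corollaries 1 and 2

**Corollary 1.** Take $S=\{u,v\}$ with $w(u)=w_{\max}$ and $w(v)=w_{\min}$, and let $G=\{v\}$. If $p(v)=\psi_\kappa(m)$, then $q(v)=m$. Theorem 2 thus matches part 2 of Theorem 1 for each $m\in(0,1)$.

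With $\eta=N^{-1/2}$ and $\delta=1/N$, the term $\varepsilon(\pi)$ vanishes uniformly in the stated limit. The limiting minimax value is therefore $\max_m\{m-\psi_\kappa(m)\}$. The maximum is attained at $m=\sqrt\kappa/(1+\sqrt\kappa)$, where $\psi_\kappa(m)=1/(1+\sqrt\kappa)$. ∎

**Corollary 2.** For a logarithmic link, every distribution equals its escort. Conversely, suppose $\tau(S)=0$ for every three-element set $S$. Then
$$pf_y'(p)=p'f_{y'}'(p')\qquad\text{whenever }y\ne y',\ p,p'>0,\ p+p'<1.$$
Any two values of $p\in(0,1)$ can be compared with a common small $p'$. Hence $pf_y'(p)$ is a constant independent of $y$, and the link is logarithmic.

For any other link, some three-element set $S$ therefore admits $p$ and $G$ with $q(G)>p(G)$. Theorem 2 gives a fixed positive gap for all $\beta$ below some $\beta_0>0$.

For $\beta\ge\beta_0$, let $\mathcal R=\{\mathbf 1_{\{v\}}\}$ for an observable response $v$, and let $\pi'$ play $v$. The class contains a single policy $\pi$. Either $\pi(v)\le1/2$, or (1) gives $f_y(\pi(y))\ge f_v(1/2)-1/\beta_0$ for $y\ne v$. In both cases, $1-\pi(v)$ is bounded below by a positive constant depending only on the link. ∎

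### C.4 Proof of Theorem 3

**The instance.** Let $v$ be the response of weight $w_{\min}$. Split the $2k$ responses of weight $w_{\max}$ into sets $U_+$ and $U_-$ of size $k$. Let $b_0,b_1$ be two further responses. Both $\rho$ and $\mu$ draw uniformly from $d$ prompts. The data compare $b_0$ with $b_1$, and $\pi'$ plays $b_0$.

Put $h=\sqrt{d/N}$ and $\zeta=\min\{1/2,Ch\}$. Each prompt has its own parameters $(t,s)\in[-1,1]^2$, with rewards
$$r(v)=\frac12-\frac{\zeta s}8,\qquad r(u)=\frac12+\frac{s\pm(1+\zeta)t}8\quad(u\in U_\pm),\qquad r(b_1)=\frac{1+ht}8.$$
All remaining responses have reward $1/8$.

The candidate true rewards are indexed by $\omega\in\{\pm1\}^d$ and have $(t_x,s_x)=(\omega_x,-1)$. At prompt $x$, the responses in $\{v\}\cup U_{\omega_x}$ are optimal. Every other response has a gap of at least $1/4$.

**Coverage.** Let $\pi^\star$ put mass $1/(1+\zeta)$ on $v$ and the rest on $U_{\omega_x}$. Its reward at prompt $x$ is $1/2+\zeta\omega_xt_x/8$, regardless of $s_x$. Thus
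$$\langle\pi^\star-\pi',r^\star-r\rangle=\frac\zeta8\,\mathbb E_\rho|\omega_x-t_x|\le\frac\zeta h\|r^\star-r\|_\mu,$$
and $C^{\pi^\star}\le C$.

**Twins.** Define $Z=(k^\alpha\kappa\zeta)^{1/(1+\alpha)}$ and $z=e^{-4}\min\{1,Z\}$. We claim that for every $(t,s)$ there is $s'$ with
$$\lambda(t,s')=\lambda(t,s)\qquad\text{and}\qquad1-\pi_{t,s'}(v)\ge z.\tag{6}$$
We use two facts, valid for $\alpha\in[0,1]$: $\phi_\alpha(p)\le1+\log p$ and $\phi_\alpha(1/2)\ge0$.

If $\pi_{t,s}(v)\le1/2$, take $s'=s$. Otherwise (1) gives $\lambda(t,s)<r(v)\le9/16$. Let $u$ belong to whichever of $U_\pm$ has the higher reward, so that $r(u)\ge1/2+s/8\ge3/8$. There are two cases.

*Case $\beta w_{\max}\ge1/16$.* Here
$$1+\log\pi_{t,s}(u)\ge\frac{r(u)-\lambda(t,s)}{\beta w_{\max}}\ge-3,$$
so $s'=s$ again satisfies (6).

*Case $\beta w_{\max}<1/16$.* Here $\lambda(t,1)\ge5/8-\beta w_{\max}>\lambda(t,s)$. Let $s'$ be the largest point of $[s,1]$ with $\lambda(t,s')=\lambda(t,s)$. Then $s'<1$ and $\partial_s\lambda(t,s')\ge0$. By Lemma 1, the escort at $(t,s')$ satisfies $q(U_+\cup U_-)\ge\zeta q(v)$. Let $p_\pm$ be the probability of each response in $U_\pm$ at this point. Then
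$$k(p_++p_-)^{1+\alpha}\ge k\big(p_+^{1+\alpha}+p_-^{1+\alpha}\big)\ge\kappa\zeta\,\pi_{t,s'}(v)^{1+\alpha}.$$
Hence $1-\pi_{t,s'}(v)\ge k(p_++p_-)\ge Z\pi_{t,s'}(v)$. This gives $1-\pi_{t,s'}(v)\ge Z/(1+Z)\ge z$, proving (6).

Observable rewards do not depend on $s$, so replacing $s$ by $s'$ at every prompt defines a twin map $\Phi$. It is measurable because the largest root is upper semicontinuous.

**Testing.** Let $\tilde\pi=\pi_{\Phi(\tilde r)}$ be as in Lemma 2, with $M=2$. Let $g_x^\pm\ge0$ be its suboptimality at prompt $x$ when $\omega_x=\pm1$. Every response other than $v$ has a gap of at least $1/4$ under one of the two signs. By (6), $g_x^++g_x^-\ge z/4$.

If two sign vectors differ only at $x$, the KL divergence between their data distributions is
$$\frac Nd\cdot\frac h8\tanh\frac h{16}\le\frac1{128}.$$
By Pinsker's inequality, their total variation distance is at most $1/16$. The two corresponding expected gaps at $x$ therefore sum to at least $15z/64$.

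Averaging over $x$ and $\omega$, the expected suboptimality of $\tilde\pi$ is at least $15z/128$. Suboptimality is nonnegative, so Lemma 2 gives at least $15z/256$ for the method, under some $\omega$ and some parameterization. Finally, either $\zeta=Ch$, or $\zeta=1/2$ and $Z\ge1/2$. The theorem follows with $c=15e^{-4}/512$. ∎

### C.5 Proof of Theorem 4

**The instance.** Let $\mathcal Y$ be the set of strings produced by the stopping rule in Section 6, and put $\gamma=\beta\log(L/\beta)$. For $|\theta|\le1/2-\beta$, define token scores
$$c_\theta(\mathsf H)=\tfrac12+\theta,\qquad c_\theta(\mathsf T)=\tfrac12-\theta,\qquad c_\theta(\mathsf a)=c_\theta(\mathsf b)=\tfrac12-\gamma,$$
and rewards
$$r_\theta(y)=\frac{\beta+\sum_ic_\theta(y_i)}{|y|}\in[0,1].$$

Let $p_\theta=e^{c_\theta/\beta}/Z_\theta$ be the softmax over tokens. Since the stopping time is bounded, $\prod_ip_\theta(y_i)$ is a distribution on $\mathcal Y$. It satisfies (1) with $\lambda=\beta\log Z_\theta$, so it equals $\pi_{r_\theta}$.

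Take $r^\star=r_{\beta-1/2}$, and let $\pi'$ be supported on $\{\mathsf a,\mathsf b\}$. Then $J(\pi')\ge1/2-\gamma$. If $F(y)$ is the fraction of heads in $y$, then $r^\star(y)\le1-F(y)+2\beta$.

**Indistinguishability.** The function $Z_\theta$ is even, so the observable probabilities are even in $\theta$. The parameterizations $\theta\mapsto r_\theta$ and $\theta\mapsto r_{-\theta}$ therefore give a direct method the same input. Under one of them, its output is $\pi_{r_\theta}$ for some $\theta\ge0$ with probability at least $1/2$. Objective (4) equals $\eta\beta\log Z_\theta$ plus a constant, so it always selects $\theta=0$.

**Policies with $\theta\ge0$.** Draw $L$ tokens in advance. Since $Z_\theta\ge2e^{1/(2\beta)}$, the probability that any of them is $\mathsf a$ or $\mathsf b$ is at most $Le^{-\gamma/\beta}=\beta$. Conditionally on the complement, the tokens are independent coin tosses with probability of heads at least $1/2$.

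If heads first lead at time $2n+1\le L$, then $F=(n+1)/(2n+1)$, which exceeds $1/2$ and decreases in $n$. Otherwise $F=\#\mathsf H/L\le1/2$. Changing a tail to a head therefore never decreases $F$. A monotone coupling with a fair coin gives $\mathbb EF\ge F_L-\beta$. Hence $J(\pi_{r_\theta})\le1-F_L+3\beta$, which proves the stated bound.

**The constants.** Enumeration gives $F_2=5/8$. When the fraction of heads is at most $1/2$, one more fair toss does not decrease its expectation, so $F_L$ is nondecreasing. Heads first lead at time $2n+1$ with probability $\frac1{n+1}\binom{2n}n2^{-2n-1}$, and they eventually lead almost surely. Thus
$$\lim_{L\to\infty}F_L=\frac12\sum_{n\ge0}\binom{2n}n\frac{4^{-n}}{2n+1}=\frac12\arcsin1.\qquad∎$$
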